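\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,parskip}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\bk}{\mathbf{k}}
\allowdisplaybreaks

\title{\bf The Test-Time Cost of Multiaccurate\\ Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized dual thresholding makes the coverage errors of quantile regression exactly uncorrelated with the covariates, a property known as multiaccuracy. It does so by solving a new optimization problem at each test point. We ask how much of this work is necessary, given $n$ i.i.d.\ observations in dimension $d$ with finite second moments. For continuous responses, we show that dual thresholding is the most accurate exactly multiaccurate procedure under every distribution, as measured by a weighted probability of disagreeing with the population fit. Above the median, no estimate that is linear in the test covariates can imitate it: in the worst case, it is either inaccurate or has multiaccuracy error of order $\min\{1,\sqrt{d/n}\}$. Our main result is that a number of inner products independent of $n$ and $d$ is enough. For a response of unit scale, a randomized rule that uses $\mathrm{poly}(1/\varepsilon)$ inner products to choose among stored fits has multiaccuracy error $O(\varepsilon)$ and comes within $O(\varepsilon)$ of the optimal accuracy for $(1-\varepsilon)n$ observations. This holds at every aspect ratio, with no further condition on the covariates. For sub-Gaussian covariates satisfying a small-ball condition and $d/n\le\gamma<1$, we obtain exact multiaccuracy and asymptotically optimal accuracy from $\mathrm{polylog}(n)$ inner products, refitting only with superpolynomially small probability.
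\end{abstract}

\section{Introduction}

Quantile regression \citep{KB78} produces an upper bound for a response that is very cheap to use: a prediction is one inner product. With many observations per parameter, the bound is also reliable in a strong sense. Its coverage stays close to the nominal level $\tau$ when the test distribution is reweighted by a linear function of the covariates \citep{Jung23,Duchi25,BWW25}. This property is called multiaccuracy \citep{HKRR18,KGZ19}. It includes marginal coverage if there is an intercept, and coverage within groups if the covariates contain group indicators. We measure departures from it by
\begin{equation}\label{eq:err}
\Err(\hat q)=\sup_{v:\ \E[(X^\top v)^2]\le 1}\E\Big[X_{n+1}^\top v\,\big(\one\{Y_{n+1}\le \hat q(X_{n+1})\}-\tau\big)\Big],
\end{equation}
where the expectation is over the $n$ training points, the test point and any randomness in the method.

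When the dimension $d$ is proportional to $n$, quantile regression loses even its marginal coverage \citep{Bai21}. The known remedies are of two kinds. The randomized dual thresholding method of \citet{GCCa} has $\Err=0$ under every distribution, but it adds each test point to the regression and follows a solution path. \citet{GCCb} put the typical cost of this at order $d^3$ or more per prediction. They propose tuning the level or the intercept by leave-one-out cross-validation, which keeps the estimate linear and restores marginal coverage. In their experiments, these linear corrections give shorter intervals and larger multiaccuracy errors than dual thresholding. Their comparison leaves open which of the costs of dual thresholding belong to that algorithm, and which belong to multiaccuracy itself.

This article separates the two. The statistical cost is unavoidable for exact procedures. Under a natural measure of distance from the population fit, randomized dual thresholding is the best exactly multiaccurate procedure, simultaneously for all distributions with finite second moments and a continuous response (Theorem \ref{thm:opt}). Some nonlinearity is unavoidable too. For $\tau>1/2$, a linear estimate that stays accurate cannot improve on the worst-case order of the multiaccuracy error of uncorrected quantile regression (Theorem \ref{thm:linear}).

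Nearly all of the computational cost can be avoided. Our main result, Theorem \ref{thm:soft}, concerns a rule that stores several perturbed regression fits and chooses one of them after seeing the test covariates. For a response of unit scale, $\mathrm{poly}(1/\varepsilon)$ inner products give multiaccuracy error $O(\varepsilon)$ and accuracy within $O(\varepsilon)$ of the optimum for $(1-\varepsilon)n$ observations. Neither the number of inner products nor the number of fits depends on $n$ or $d$, and the covariates need only have finite second moments. A second rule has $\Err=0$ for every distribution with finite second moments and a continuous response. For well-conditioned, anti-concentrated sub-Gaussian covariates with $d/n\le\gamma<1$, it is asymptotically optimal and needs at most $\log^4 n$ inner products, apart from an event of superpolynomially small probability on which it refits (Theorem \ref{thm:exact}). Both rules are randomized, and the constants in our bounds are large. The results identify the order of the test-time cost and are not meant as tuning advice.

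Section \ref{sec:methods} describes the two rules. Section \ref{sec:limits} gives the optimality theorem and the lower bound for linear estimates, and Section \ref{sec:theory} gives the guarantees for our rules. All proofs are in the appendix.

Our construction combines ideas from several areas. The dual characterization of coverage is due to \citet{GCCa}. Adding a random linear term to an objective in order to mask one observation is the objective perturbation device of \citet{CMS11}; \citet{PWY94} had used random linear terms in quantile regression for resampling. Imitating a draw from one distribution by choosing among stored draws from another is the subject of channel simulation \citep{HJMR10,Havasi19}, and splitting a Gaussian into stages for this purpose appears in \citet{Flamich20}. The closest use of stored fits in conformal inference is that of \citet{FH21}, who reweight posterior draws to account for an added test point. That work concerns marginal coverage, as do the recent approaches of \citet{CA26} and \citet{BZB26} to avoiding full conformal refits. \citet{SpeedCP} accelerate the kernel version of dual thresholding, but still trace a path for each test point. What we add is an analysis that is free of the dimension and of the design. Its main difficulty is that a constant fraction of test points may have arbitrarily large leverage, so that no small perturbation masks them. We show that, at most sample sizes, such points typically have small dual variables and the selection rule treats them correctly without having to identify them.

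\textbf{Notation:} The pairs $\{(X_i,Y_i)\}_{i=1}^{n+1}\subseteq\R^d\times\R$ are i.i.d.\ copies of $(X,Y)$, and the last is the test point. An intercept, if present, is a coordinate of $X$. We write $\mathcal P$ for the distributions with finite second moments under which $Y\mid X$ is continuous. Estimates $\hat q$ may be randomized and take values in $[-\infty,\infty]$. We fix $\tau\in(0,1)$ and put $I=[-(1-\tau),\tau]$ and $\kappa=\min\{\tau,1-\tau\}$. The pinball loss is $\ell_\tau(r)=\max_{t\in I}tr$, the projection onto $I$ is $\Pi$, and $U$ is an independent uniform variable on $I$. We often write $(x,y)$ for the test point. Operation counts assume exact real arithmetic.

\section{Methods}\label{sec:methods}

Both of our rules start from one observation. Once the dual variable of the test point is fixed, that point affects the regression only by translating a linear term in the objective.

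\subsection{Dual thresholding as a tilted regression}

Let $L(w)=\sum_{i=1}^n\ell_\tau(Y_i-X_i^\top w)$, with convex conjugate $L^*$. We call a minimizer of $L(w)-a^\top w$ a fit with \emph{tilt} $a$. For $m\in\{n,n+1\}$, we measure the size of a tilt by
\begin{equation}\label{eq:norm}
\|a\|_{(m)}=\min\Big\{\frac{\|\delta\|_\infty}{\kappa}:\sum_{i=1}^m\delta_iX_i=a\Big\}
=\sup\Big\{a^\top v:\kappa\sum_{i=1}^m|X_i^\top v|\le1\Big\},
\end{equation}
which may be infinite. Note that $\|a\|_{(n+1)}\le\|a\|_{(n)}$.

If $\|a\|_{(n+1)}\le1$, then $\Phi_a(t)=L^*(a+tx)$ is convex and piecewise linear, and it is finite on a closed interval that meets $I$. Let $q(a,t)$ be its derivative, taken to be $+\infty$ to the right of this interval and $-\infty$ to the left. This defines $q(a,t)$ for all but finitely many $t$. When finite, it is the prediction at $x$ of any fit with tilt $a+tx$. The randomized estimate of \citet{GCCa} is $\hat q_{\rm GCC}(x)=q(0,U)$, and their argument extends to nonzero tilts.

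\begin{proposition}\label{prop:dual}
Let the distribution of the data be in $\mathcal P$. Let $a$ be a function of $X_1,\dots,X_{n+1}$ and independent noise that is symmetric in the $X_i$ and satisfies $\|a\|_{(n+1)}\le1$. Then, almost surely, the program
\begin{equation}\label{eq:dual}
\max_{\eta\in I^{n+1}}\ \sum_{i=1}^{n+1}\eta_iY_i\quad\text{subject to}\quad\sum_{i=1}^{n+1}\eta_iX_i=-a
\end{equation}
has a unique solution $\hat\eta$, and $\PP(Y_{n+1}\le q(a,U)\mid \{(X_i,Y_i)\}_{i=1}^{n+1},a)=\tau-\hat\eta_{n+1}$.
\end{proposition}

We cannot store the fit with tilt $Ux$ for every possible $x$. If $a$ is Gaussian, however, the likelihood ratio between $a+Ux$ and $a$ depends on the tilt through a single inner product. We can therefore draw tilts in advance and later choose one that is distributed like $a+Ux$.

\subsection{Soft selection}\label{sec:soft}

Our first rule has one parameter, $\varepsilon\in(0,1)$. It uses a smoothed loss $\rho$ with derivative $\psi$,
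\begin{equation}\label{eq:rho}
\rho(r)=\max_{t\in I}\Big(tr-\frac{\varepsilon t^2}{2}\Big)+\frac{\varepsilon^2r^2}{2},\qquad \psi(r)=\Pi(r/\varepsilon)+\varepsilon^2r .
\end{equation}
Put $\lambda=\varepsilon^{-1}+\varepsilon^2$, $J=\lceil\varepsilon^{-7}\rceil$ and $K=\lceil3J/\varepsilon\rceil$. Training proceeds as follows.
\begin{enumerate}
\item Draw $m$ uniformly from $\{\lceil(1-\varepsilon)n\rceil,\dots,n\}$ and keep the first $m$ observations. Let $G=\sum_{i\le m}X_iX_i^\top$, with range $S$ and pseudoinverse $G^+$.
\item For $j\le J$ and $k\le K$, draw independent vectors $a_{j,k}\sim\N(0,\varepsilon^3G/J)$ and store $v_{j,k}=\varepsilon^{-3}G^+a_{j,k}$.
\item For each $\bk=(k_1,\dots,k_J)$, store the fit $w_\bk=w(\sum_ja_{j,k_j})$, where
\[
w(a)=\operatorname*{argmin}_{u\in S}\ \sum_{i=1}^m\rho(Y_i-X_i^\top u)-a^\top u .
\]
\end{enumerate}
At a test point $x\in S$, draw $U$, choose the indices $k_1,\dots,k_J$ independently with $\PP(k_j=k)\propto\exp(Ux^\top v_{j,k})$, and report
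\[
\hat q_{\rm soft}(x)=x^\top w_\bk+U/\lambda .
\]
If $x\notin S$, report $+\infty$ when $U>0$ and $-\infty$ otherwise, as dual thresholding does. Membership in $S$ is decided almost surely by one inner product with a stored Gaussian vector in $S^\perp$. A prediction thus takes $JK+2$ inner products, and the training data can be discarded.

\subsection{Exact selection}\label{sec:exact}

To remove the multiaccuracy error entirely, we return to the pinball loss and sample the tilt exactly. The target is
\begin{equation}\label{eq:target}
q(a,U),\qquad\text{where } a=\xi\,\one\{\|\xi\|_{(n+1)}\le1\}\ \text{ and }\ \xi\sim\N(0,\sigma^2I_d).
\end{equation}
The parameters are $\sigma>0$, $B\ge1$ and positive integers $J,K$. Training has two steps.
\begin{enumerate}
\item Draw independent vectors $a_{j,k}\sim\N(0,\sigma^2I_d/J)$. For each $\bk$ whose tilt $a_\bk=\sum_ja_{j,k_j}$ satisfies $\|a_\bk\|_{(n)}\le1/2$, store a minimizer $w_\bk$ of $L(w)-a_\bk^\top w$.
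\item With $G=\sum_{i\le n}X_iX_i^\top$ and $G_{-i}=G-X_iX_i^\top$, compute
\[
\hat r=\kappa\bigg(\frac{\lambda_{\min}(G)}{\max_{i\ne l}|X_i^\top G_{-i}^{-1}X_l|}\bigg)^{1/2},
\]
where $i,l\le n$. Set $\hat r=0$ if some $G_{-i}$ is singular.
\end{enumerate}
The number $\hat r$ certifies that a test point is not too extreme: by Lemma \ref{lem:cert}, $\|x\|_2\le\hat r/2$ implies $\|x\|_{(n)}\le1/2$.

At a test point $x$, draw $U$ and let $Q=\N(Ux/J,\sigma^2I_d/J)$. The density of $Q$ relative to the law of $a_{j,k}$ is
\[
\Lambda(b)=\exp\Big(\frac{Ux^\top b}{\sigma^2}-\frac{U^2\|x\|_2^2}{2J\sigma^2}\Big),
\]
and $p=Q(\Lambda>B)$ is a univariate normal tail probability. Independently for each $j$, generate a vector $b_j$ as follows. With probability $p$, draw it from $Q(\cdot\mid\Lambda>B)$. Otherwise, scan $a_{j,1},a_{j,2},\dots$, accept each with probability $(\Lambda/B)\one\{\Lambda\le B\}$, and take the first one accepted. Fresh draws are used if the $K$ stored vectors run out.

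Suppose that every $b_j$ is a stored vector $a_{j,k_j}$, that $w_\bk$ was stored, and that $\|x\|_2\le\hat r/2$. Then we report $\hat q_{\rm exact}(x)=x^\top w_\bk$, having used at most $JK+2$ inner products. In all other cases we \emph{refit}: we set $\xi=\sum_jb_j-Ux$ and evaluate \eqref{eq:target} by solving a constant number of linear programs.

\section{Limits on accuracy and on linear estimates}\label{sec:limits}

Multiaccuracy alone is easy to obtain, since one can report $+\infty$ with probability $\tau$ and $-\infty$ otherwise. We therefore need a measure of accuracy, and it must stay finite for estimates such as $\hat q_{\rm GCC}$ that are occasionally infinite. For $w\in\R^d$, define
\[
D_w(\hat q)=\E\Big[|Y_{n+1}-X_{n+1}^\top w|\cdot\big|\one\{Y_{n+1}\le\hat q(X_{n+1})\}-\one\{Y_{n+1}\le X_{n+1}^\top w\}\big|\Big].
\]
The case of interest is the population quantile regression coefficient $w=w^*$. Then $D_{w^*}$ is the probability that $\hat q$ and the population fit disagree about the test response, weighted by the distance of that response from the population fit. If $Y-X^\top w^*$ is independent of $X$ with density $f$, then
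\[
D_{w^*}(\hat q)=\E\big[\Gamma(\hat q(X_{n+1})-X_{n+1}^\top w^*)\big],\qquad\Gamma(u)=\int_0^utf(t)\,dt .
\]
For $f$ continuous at zero, this is a bounded loss that behaves like $f(0)u^2/2$ for small errors.

Our benchmark is the gap between the population loss at $w$ and the expected training loss,
\begin{equation}\label{eq:Dstar}
D_w^*(n)=\E[\ell_\tau(Y-X^\top w)]-\E\Big[\min_{u\in\R^d}\frac1{n+1}\sum_{i=1}^{n+1}\ell_\tau(Y_i-X_i^\top u)\Big].
\end{equation}

\begin{theorem}\label{thm:opt}
Fix $n$ and $d$. Let $\hat q$ be any procedure with $\Err(\hat q)=0$ under every distribution in $\mathcal P$. Then, under every distribution in $\mathcal P$ and for every $w\in\R^d$,
\[
D_w(\hat q)\ge D_w^*(n)=D_w(\hat q_{\rm GCC}).
\]
\end{theorem}

This comparison holds distribution by distribution. Even a procedure tailored to one particular model cannot beat dual thresholding in that model if it must remain exact elsewhere. The proof uses the completeness argument of \citet{Halmos46} to show that the leave-one-out coverage probabilities of an exact procedure define a feasible point of the dual program \eqref{eq:dual} with $a=0$. A related leave-one-out characterization of validity for marginal risk control appears in \citet{BR26}.

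We next ask whether one inner product can come close. Call an estimate \emph{linear} if $\hat q(x)=x^\top\hat w$, where $\hat w\in\R^d$ is any function of the training data and independent randomness. This class contains the level and additive adjustments of \citet{GCCb} with any penalty and tuning rule. It also contains the split conformal correction of a linear quantile regression \citep{RPC19}.

\begin{theorem}\label{thm:linear}
Let $\tau>1/2$, $b=2\tau-1$, $d\ge2$ and $0<p\le(b/8)\min\{1,(d-1)/n\}$. For every linear estimate $\hat q$, there is a distribution in $\mathcal P$ under which
\[
\Err(\hat q)\ge\frac{b\sqrt p}{4}\qquad\text{or}\qquad D_{w^*}(\hat q)\ge\frac{b(1-\tau)^2}{32}.
\]
This distribution has $X\in\{1\}\times\{-1,0,1\}^{d-1}$ and $Y\in[0,1]$, follows a linear model with independent uniform noise, and satisfies $D^*_{w^*}(m)\le p/16+1/(4\sqrt{m+1})$ for all $m$.
\end{theorem}

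Take $p$ to be a small multiple of $\min\{1,d/n\}$. For large $n$, the second alternative then says that $\hat q$ falls short of the benchmark by a constant. The first says that its multiaccuracy error is at least of order $\min\{1,\sqrt{d/n}\}$. For comparison, uncorrected quantile regression has $\Err\le\sqrt{d/(n+1)}$ throughout $\mathcal P$ (see Appendix \ref{app:limits}).

\section{High-dimensional guarantees}\label{sec:theory}

Our main result is that the obstruction in Theorem \ref{thm:linear} disappears once a bounded number of inner products is allowed.

\begin{theorem}\label{thm:soft}
Fix $\varepsilon\in(0,1)$ and any $n,d\ge1$. Suppose that $\E\|X\|_2^2<\infty$ and that $\E[(Y-X^\top w)^2]\le1$ for some $w\in\R^d$. Then, for every such $w$,
\[
\Err(\hat q_{\rm soft})\le14\varepsilon\qquad\text{and}\qquad D_w(\hat q_{\rm soft})\le D_w^*\big(\lceil(1-\varepsilon)n\rceil\big)+15\varepsilon .
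\]
Every prediction uses $O(\varepsilon^{-15})$ inner products, and training uses $\exp(O(\varepsilon^{-7}\log(2/\varepsilon)))$ convex regression fits. The implied constants are absolute.
\end{theorem}

The condition on $Y$ fixes its units. Nothing is assumed about the conditioning or leverage of the covariates, the linear model may be misspecified, and $d$ may exceed $n$. In particular, the theorem covers the distributions of Theorem \ref{thm:linear}. For those distributions in the proportional regime, no linear estimate makes both the multiaccuracy error and the excess over the benchmark small. Soft selection makes both smaller than any given constant in $O(d)$ time per prediction.

Two features of the proof explain why the design plays no role. First, the noise has covariance proportional to $G$, so the difficulty of imitating the tilt $a+Ux$ depends only on the leverage $h=x^\top G^+x$. Second, a test point with dual variable $\eta$ raises the optimal training loss by at least a multiple of $\eta^2h$. These increments telescope over the sample size, which is why $m$ is chosen at random. It follows that $|\eta|$ is typically $O_\varepsilon(h^{-1/2})$. When $h$ is large, selection can move the tilt only by about $h^{-1/2}x$, but this is already enough to put the response on the correct side of the prediction.

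We now turn to exact selection. Its validity requires no condition on the design. For its speed and accuracy, we use the following assumption.

\begin{assumption}\label{ass:design}
There are constants $\gamma<1$ and $M\ge1$ such that $d\le\gamma n$ and, for all unit vectors $v$ and all $t>0$,
\[
\PP(|X^\top v|>t)\le2e^{-t^2/M^2}\qquad\text{and}\qquad\PP(|X^\top v|\le t)\le Mt .
\]
\end{assumption}

Standard Gaussian covariates with an intercept, as studied by \citet{Bai21} and \citet{GCCb}, satisfy the two inequalities with an absolute constant $M$. The coordinates of $X$ need not be independent, and the assumption says nothing about $Y\mid X$.

\begin{theorem}\label{thm:exact}
For all $n$, $d$ and choices of the parameters, $\Err(\hat q_{\rm exact})=0$ under every distribution in $\mathcal P$.

Suppose in addition that Assumption \ref{ass:design} holds. With $\omega=\log\log n$, choose
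\[
\sigma^2=n\omega^{-1/2},\qquad B=\log n,\qquad J=\lceil\omega^{-5/4}\log n\rceil,\qquad K=\lceil\log^3n\rceil .
\]
Then at most $K^J=n^{o(1)}$ fits are stored. Moreover, there are $c,C,n_0>0$, depending only on $(\tau,\gamma,M)$, such that for $n\ge n_0$:
\begin{enumerate}
\item With probability at least $1-n^{-c\omega^{1/4}}$, the prediction uses no refit and at most $\log^4n$ inner products.
\item For every $w\in\R^d$, $\ D_w(\hat q_{\rm exact})\le D_w^*(n)+C\omega^{-1/4}\,\E[\ell_\tau(Y-X^\top w)]$.
\end{enumerate}
\end{theorem}

The probability of a refit decays faster than any power of $n$. If the linear programs are solved in polynomial time, the expected cost of a prediction is therefore $O(d\log^4n)$. By Theorem \ref{thm:opt}, no exact procedure is asymptotically more accurate, however much computation it uses.

\section{Conclusions}

The gap in multiaccuracy between linear corrections of quantile regression and dual thresholding cannot be closed, in the worst case, by a better linear correction. It can be closed to any fixed tolerance by choosing among stored linear fits, at a test-time cost proportional to that of ordinary quantile regression. Under Assumption \ref{ass:design}, a polylogarithmic factor and a rare refit recover the exact guarantee.

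Several questions remain. Our guarantees are for one-sided bounds and average over the training data, and both rules retain the randomization of dual thresholding. The lower bound does not cover the median. Finally, the number of stored fits in Theorem \ref{thm:soft} is exponential in a power of $1/\varepsilon$, and we do not know whether a polynomial number suffices.

\begin{thebibliography}{99}
\small

\bibitem[Bai and Ramdas(2026)]{BR26}
Bai, T. and Ramdas, A. (2026). A uniform improvement to conformal risk control via a generalization of e-closure. arXiv:2610.35821.

\bibitem[Bai et~al.(2021)]{Bai21}
Bai, Y., Mei, S., Wang, H. and Xiong, C. (2021). Understanding the under-coverage bias in uncertainty estimation. \emph{Advances in Neural Information Processing Systems}.

\bibitem[Bairaktari et~al.(2025)]{BWW25}
Bairaktari, K., Wu, J. and Wu, Z.~S. (2025). Kandinsky conformal prediction: Beyond class- and covariate-conditional coverage. arXiv:2502.17264.

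\bibitem[Bhattacharyya et~al.(2026)]{BZB26}
Bhattacharyya, A., Zhang, B. and Barber, R.~F. (2026). Approximating full conformal prediction: Distribution free guarantees via the tournament correction. arXiv:2605.29200.

\bibitem[Chaudhuri et~al.(2011)]{CMS11}
Chaudhuri, K., Monteleoni, C. and Sarwate, A.~D. (2011). Differentially private empirical risk minimization. \emph{Journal of Machine Learning Research} 12, 1069--1109.

\bibitem[Cho and Awan(2026)]{CA26}
Cho, Y.~H. and Awan, J. (2026). Beyond data splitting: Full-data conformal prediction by differential privacy. arXiv:2603.07522.

\bibitem[Duchi(2025)]{Duchi25}
Duchi, J.~C. (2025). A few observations on sample-conditional coverage in conformal prediction. arXiv:2503.00220.

\bibitem[Flamich et~al.(2020)]{Flamich20}
Flamich, G., Havasi, M. and Hern\'andez-Lobato, J.~M. (2020). Compressing images by encoding their latent representations with relative entropy coding. \emph{Advances in Neural Information Processing Systems}.

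\bibitem[Fong and Holmes(2021)]{FH21}
Fong, E. and Holmes, C. (2021). Conformal Bayesian computation. arXiv:2106.06137.

\bibitem[Gibbs et~al.(2025a)]{GCCa}
Gibbs, I., Cherian, J.~J. and Cand\`es, E.~J. (2025a). Conformal prediction with conditional guarantees. \emph{Journal of the Royal Statistical Society, Series B}. arXiv:2305.12616.

\bibitem[Gibbs et~al.(2025b)]{GCCb}
Gibbs, I., Cherian, J.~J. and Cand\`es, E.~J. (2025b). Correcting the coverage bias of quantile regression. arXiv:2511.00820.

\bibitem[Halmos(1946)]{Halmos46}
Halmos, P.~R. (1946). The theory of unbiased estimation. \emph{Annals of Mathematical Statistics} 17, 34--43.

\bibitem[Harsha et~al.(2010)]{HJMR10}
Harsha, P., Jain, R., McAllester, D. and Radhakrishnan, J. (2010). The communication complexity of correlation. \emph{IEEE Transactions on Information Theory} 56, 438--449.

\bibitem[Havasi et~al.(2019)]{Havasi19}
Havasi, M., Peharz, R. and Hern\'andez-Lobato, J.~M. (2019). Minimal random code learning: Getting bits back from compressed model parameters. \emph{International Conference on Learning Representations}.

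\bibitem[H\'ebert-Johnson et~al.(2018)]{HKRR18}
H\'ebert-Johnson, U., Kim, M.~P., Reingold, O. and Rothblum, G.~N. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. \emph{International Conference on Machine Learning}.

\bibitem[Jung et~al.(2023)]{Jung23}
Jung, C., Noarov, G., Ramalingam, R. and Roth, A. (2023). Batch multivalid conformal prediction. \emph{International Conference on Learning Representations}.

\bibitem[Kim et~al.(2019)]{KGZ19}
Kim, M.~P., Ghorbani, A. and Zou, J. (2019). Multiaccuracy: Black-box post-processing for fairness in classification. \emph{AAAI/ACM Conference on AI, Ethics, and Society}.

\bibitem[Koenker and Bassett(1978)]{KB78}
Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46, 33--50.

\bibitem[Liu et~al.(2025)]{SpeedCP}
Liu, Y., Jung, Y.~J., Wu, Z., Jeong, S.~W. and Donnat, C. (2025). SpeedCP: Fast kernel-based conditional conformal prediction. arXiv:2509.24100.

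\bibitem[Parzen et~al.(1994)]{PWY94}
Parzen, M.~I., Wei, L.~J. and Ying, Z. (1994). A resampling method based on pivotal estimating functions. \emph{Biometrika} 81, 341--350.

\bibitem[Romano et~al.(2019)]{RPC19}
Romano, Y., Patterson, E. and Cand\`es, E.~J. (2019). Conformalized quantile regression. \emph{Advances in Neural Information Processing Systems}.

\end{thebibliography}

\appendix

\section{Proofs for Sections \ref{sec:methods} and \ref{sec:limits}}\label{app:limits}

Throughout the appendix, $e_i=Y_i-X_i^\top w$, where $w$ is the vector indexing $D_w$. Checking the cases $e_{n+1}>0$ and $e_{n+1}\le0$ separately gives
\begin{equation}\label{eq:Did}
D_w(\hat q)=\E[\ell_\tau(e_{n+1})]-\E\big[e_{n+1}\big(\tau-\one\{Y_{n+1}\le\hat q(X_{n+1})\}\big)\big].
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:dual}]
By linear programming duality,
\[
-L^*(b)=\max\Big\{\sum_{i\le n}\eta_iY_i:\ \eta\in I^n,\ \sum_{i\le n}\eta_iX_i=-b\Big\}.
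\]
Fixing $\eta_{n+1}=t$ in \eqref{eq:dual} and maximizing over the other coordinates therefore leaves $ty-\Phi_a(t)$. The program is feasible because $\|a\|_{(n+1)}\le1$ and $[-\kappa,\kappa]\subseteq I$.

Given the covariates, the noise and the training responses, $\Phi_a$ has finitely many slopes, and $y$ almost surely equals none of them. Thus $ty-\Phi_a(t)$ has a unique maximizer $\hat\eta_{n+1}$ over $I$. By symmetry, every other coordinate of the solution is unique as well. By concavity, for all but finitely many $t\in I$ we have $y\le q(a,t)$ if and only if $\hat\eta_{n+1}<t$. This includes values of $t$ outside the domain of $\Phi_a$. Since $I$ has length one, integrating over $t$ gives $\tau-\hat\eta_{n+1}$.
\end{proof}

Uniqueness makes the triples $(X_i,Y_i,\hat\eta_i)$ exchangeable. Let $W(a)$ be the value of \eqref{eq:dual} with $e_i$ in place of $Y_i$. This replacement changes the objective by a constant on the feasible set, so $W(a)=\sum_i\hat\eta_ie_i$. Proposition \ref{prop:dual} and \eqref{eq:Did} now give
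\begin{align}
\E\big[X_{n+1}(\one\{Y_{n+1}\le q(a,U)\}-\tau)\big]&=\frac{\E[a]}{n+1},\label{eq:bias}\\
D_w(q(a,U))&=\E[\ell_\tau(e_{n+1})]-\frac{\E[W(a)]}{n+1}.\label{eq:DW}
\end{align}
By duality, $W(0)=\min_u\sum_{i\le n+1}\ell_\tau(Y_i-X_i^\top u)$.

The same representation gives the bound for uncorrected quantile regression quoted after Theorem \ref{thm:linear}. Its prediction is a subgradient of $\Phi_0$ at zero, so its coverage indicator equals $\tau-\hat\eta_{n+1}$ whenever $\hat\eta_{n+1}$ is an endpoint of $I$. The solution $\hat\eta$ is a vertex, so at most $d$ of its coordinates are not endpoints. Exchangeability, the identity $\E[\hat\eta_{n+1}X_{n+1}]=0$ and the Cauchy--Schwarz inequality give $\Err\le\sqrt{d/(n+1)}$.

\begin{proof}[Proof of Theorem \ref{thm:opt}]
Equation \eqref{eq:DW} with $a=0$ shows that $D_w(\hat q_{\rm GCC})=D_w^*(n)$.

Now let $\hat q$ be any exact procedure and fix $P\in\mathcal P$. Given $n+1$ observations, let $\pi_i$ be the probability that $\hat q$ covers the $i$th when it is trained on the others in a uniformly random order. Put $\eta_i=\tau-\pi_i\in I$ and $H=\sum_i\eta_iX_i$. Then $H$ is a symmetric, integrable function of the observations, and it has mean zero under every distribution in $\mathcal P$.

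Take sets $A_1,\dots,A_{n+1}$ of positive $P$-measure and constants $c_1,\dots,c_{n+1}>0$. The measure $d\nu=\sum_jc_j\one_{A_j}\,dP$ is a multiple of a member of $\mathcal P$, so $\int H\,d\nu^{\otimes(n+1)}=0$. This integral is a polynomial in the $c_j$. Its coefficient of $c_1\cdots c_{n+1}$ is
\[
(n+1)!\int_{A_1\times\cdots\times A_{n+1}}H\,dP^{\otimes(n+1)},
\]
which must vanish. Thus $H$ integrates to zero over every rectangle, and $H=0$ almost surely. On this event, for every $u\in\R^d$,
\[
\sum_i\eta_ie_i=\sum_i\eta_i(Y_i-X_i^\top u)\le\sum_i\ell_\tau(Y_i-X_i^\top u).
\]
Minimize over $u$, take expectations and apply \eqref{eq:Did} to obtain $D_w(\hat q)\ge D^*_w(n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
For signs $s=(s_2,\dots,s_d)$, define a distribution $P_s$ as follows. Let $Z\sim\mathrm{Bernoulli}(p)$, $T\sim\mathrm{Unif}\{2,\dots,d\}$ and $V\sim\mathrm{Unif}[0,1]$ be independent. The first coordinate of $X$ is $1$, its $T$th coordinate is $Zs_T$, and the rest are zero. Set $Y=(Z+V)/2$. With $w^*=(\tau,s)/2$, we have $Y-X^\top w^*=(V-\tau)/2$.

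Draw $s$ uniformly at random and let $\pi_0=\PP(\hat w_1\ge1/2)$. It suffices to prove one of the two bounds on average over $s$.

\textbf{Case 1, $\pi_0>b/4$:} When $\hat w_1\ge1/2$ and $Z_{n+1}=0$, the test response is always covered. Hence the average of $D_{w^*}(\hat q)$ is at least
\[
(1-p)\,\pi_0\,\E[(V-\tau)_+/2]=(1-p)\pi_0(1-\tau)^2/4\ge b(1-\tau)^2/32 .
\]

\textbf{Case 2, $\pi_0\le b/4$:} Condition on $Z_{n+1}=1$ and write $T=T_{n+1}$. The probability that some training point has a nonzero $T$th coordinate is at most $np/(d-1)\le b/8$. If none does, then $s_T$ is a uniform sign independent of $(\hat w,Y_{n+1})$. If also $\hat w_1<1/2$, at least one of the two possible predictions $\hat w_1\pm\hat w_T$ is below $1/2\le Y_{n+1}$. Therefore
\[
\PP(Y_{n+1}\le\hat q(X_{n+1})\mid Z_{n+1}=1)\le\frac b8+\frac12+\frac{\pi_0}2\le\tau-\frac b4 .
\]
The vector $v=-(0,s)/\sqrt p$ has $X^\top v=-Z/\sqrt p$ and is admissible in \eqref{eq:err}. So the average of $\Err(\hat q)$ is at least $b\sqrt p/4$.

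It remains to bound $D^*_{w^*}(m)$. In the minimum in \eqref{eq:Dstar}, discard the points with $Z_i=1$. What remains is $\min_t\sum_{Z_i=0}\ell_\tau(e_i-t)$, which has a minimizer with $|t|\le1/2$. By convexity, it is at least
\[
\sum_{Z_i=0}\ell_\tau(e_i)-\frac12\Big|\sum_{Z_i=0}(\tau-\one\{e_i<0\})\Big| .
\]
The last sum has mean zero and variance at most $(m+1)/4$. Since $\E[\ell_\tau(e_1)]=\tau(1-\tau)/4\le1/16$, the bound follows.
\end{proof}

\section{Proofs for Section \ref{sec:theory}}

\subsection{Analysis of soft selection}

We prove Theorem \ref{thm:soft} by comparing soft selection with an ideal rule that uses the tilt $a+Ux$, and then comparing the ideal rule with a regression that treats the test point symmetrically. In this subsection, $\|\cdot\|_{L^2}$ is the norm of a random variable, and $\mathcal F$ is the $\sigma$-field generated by $m$ and all $n+1$ observations.

From \eqref{eq:rho}, $\psi$ is an increasing, $\lambda$-Lipschitz bijection of $\R$. Also, $\psi^{-1}(t)=t/\lambda$ for $t\in I$, $\lambda\le2/\varepsilon$, and
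\begin{equation}\label{eq:rhobounds}
\max\{0,\ell_\tau(r)-\varepsilon/2\}\le\rho(r)-\varepsilon^2r^2/2\le\ell_\tau(r).
\end{equation}

Let $s_1,\dots,s_{n+1}$ be independent $\N(0,\varepsilon^3)$ variables and put $a=\sum_{i\le m}s_iX_i$. Given $\mathcal F$, we have $a\sim\N(0,\varepsilon^3G)$. Suppose that $x\in S$, and let
\[
h=x^\top G^+x,\qquad\varphi(t)=x^\top w(a+tx).
\]
The map $w(\cdot)$ is the inverse gradient of a strongly convex function on $S$. Hence $\varphi$ is continuous and nondecreasing, whatever the value of $a$. There is then a unique $\eta^0$ with $\varphi(\eta^0)+\psi^{-1}(\eta^0)=y$, and
\begin{equation}\label{eq:ideal}
y\le\varphi(t)+\psi^{-1}(t)\iff\eta^0\le t .
\end{equation}
For $x\notin S$, we set $\eta^0=0$ and $h=0$.

It is convenient to absorb the noise into a nonnegative loss. Since $sr+s^2/\varepsilon^2\ge-\varepsilon^2r^2/4$,
\begin{equation}\label{eq:rhos}
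\rho_s(r):=\rho(r)+sr+s^2/\varepsilon^2\ \ge\ \rho(r)/2\ \ge\ \varepsilon^2r^2/4 .
\end{equation}
Let $V_k=\min_u\sum_{i\le k}\rho_{s_i}(Y_i-X_i^\top u)$. Taking $u=w$ and using \eqref{eq:rhobounds} with $\E[e_1^2]\le1$ gives
\begin{equation}\label{eq:Vk}
0\le\E[V_k]\le k(1+\varepsilon^2/2+\varepsilon)\le3k .
\end{equation}

Our first lemma shows that test points of large leverage typically have small dual variables.

\begin{lemma}\label{lem:energy}
$\E[(\eta^0)^2h]\le48/\varepsilon^2$.
\end{lemma}

\begin{proof}
Let $F(u)=\sum_{i\le m}\rho_{s_i}(Y_i-X_i^\top u)-V_m$, so that $\min F=0$. Suppose that $x\in S$ and put $u^0=w(a+\eta^0x)$. Then $\nabla F(u^0)=\eta^0x$ and $\psi(y-x^\top u^0)=\eta^0$. It follows that $u^0$ minimizes $F(u)+\rho(y-x^\top u)$.

Because $\psi$ is $\lambda$-Lipschitz,
\[
0\le F(u^0+z)\le F(u^0)+\eta^0x^\top z+\frac\lambda2z^\top Gz
\]
for all $z$. Taking $z=-\eta^0G^+x/\lambda$ and then using \eqref{eq:rhos} gives
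\[
\frac{(\eta^0)^2h}{2\lambda}\le F(u^0)\le\min_u\{F(u)+\rho(y-x^\top u)\}\le2\min_u\{F(u)+\rho_{s_{n+1}}(y-x^\top u)\}.
\]
The inequality between the outer terms is trivial when $x\notin S$. Given $m=k$, the last minimum has expectation $\E[V_{k+1}]-\E[V_k]$. The variable $m$ is uniform on $\lfloor\varepsilon n\rfloor+1$ consecutive integers ending at $n$, so these differences telescope. By \eqref{eq:Vk},
\[
\E[(\eta^0)^2h]\le4\lambda\,\frac{3(n+1)}{\lfloor\varepsilon n\rfloor+1}\le\frac{48}{\varepsilon^2}.\qedhere
\]
\end{proof}

Next, we compare the coverage probability $\hat\pi=\PP(y\le\hat q_{\rm soft}(x)\mid\mathcal F)$ with that of the ideal rule, which is $\PP(\eta^0\le U\mid\mathcal F)=\tau-\E[\Pi(\eta^0)\mid\mathcal F]$.

\begin{lemma}\label{lem:select}
$\big\|\tau-\hat\pi-\E[\Pi(\eta^0)\mid\mathcal F]\big\|_{L^2}\le8\varepsilon$.
\end{lemma}

\begin{proof}
Work conditionally on $\mathcal F$. If $x\notin S$ or $x=0$, the two coverage probabilities agree. Otherwise $h>0$, and we put $t_0=(\varepsilon^3J/h)^{1/2}$. Decompose each stored vector as
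\[
a_{j,k}=a^\perp_{j,k}+g_{j,k}\frac{t_0}{J}x,\qquad g_{j,k}=t_0\,x^\top v_{j,k}.
\]
A direct calculation gives $\operatorname{Var}(g_{j,k})=1$ and $\operatorname{Cov}(a_{j,k},g_{j,k})=t_0x/J$. Thus the $g_{j,k}$ are standard normal and independent of the $a^\perp_{j,k}$.

Let $A_t$ be the tilt selected when $U=t$. The selection weights are $\exp(g_{j,k}t/t_0)$ and do not involve the $a^\perp_{j,k}$. Therefore
\[
A_t\overset{d}{=}\sum_{j=1}^Ja^\perp_{j,1}+\frac{t_0}{J}\Big(\sum_{j=1}^Jg_j^{(t/t_0)}\Big)x,
\]
where the $g_j^{(\mu)}$ are independent copies of the variable in Lemma \ref{lem:softmax}, independent of the first sum. Replacing each $g_j^{(t/t_0)}$ by a $\N(t/t_0,1)$ variable gives the law of $a+tx$. Lemma \ref{lem:softmax} now yields two facts.
\begin{enumerate}
\item[(i)] If $|t|\le t_0$, the total variation distance between $A_t$ and $a+tx$ is at most $3J/K\le\varepsilon$.
\item[(ii)] The prediction $x^\top w(A_t)$ is stochastically nondecreasing in $t$. Here we use that $x^\top w(\cdot)$ is nondecreasing in the direction $x$.
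\end{enumerate}

Let $\hat\pi(t)=\PP(y\le x^\top w(A_t)+\psi^{-1}(t)\mid\mathcal F)$ and $\pi(t)=\PP(\eta^0\le t\mid\mathcal F)$. By (ii), both functions are nondecreasing. By (i) and \eqref{eq:ideal}, they differ by at most $\varepsilon$ on $[-t_0,t_0]$. For $t>t_0$ both lie in $[\pi(t_0)-\varepsilon,1]$, and for $t<-t_0$ both lie in $[0,\pi(-t_0)+\varepsilon]$. So, for every $t$,
\[
|\hat\pi(t)-\pi(t)|\le\varepsilon+\PP\big((\eta^0)^2h\ge\varepsilon^3J\mid\mathcal F\big).
\]
Integrate over $t\in I$. By Lemma \ref{lem:energy} and Markov's inequality, the conditional probability on the right has mean at most $48/(\varepsilon^5J)\le48\varepsilon^2$. It takes values in $[0,1]$, so its $L^2$ norm is at most $7\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:soft}]
Let $T=\{1,\dots,m\}\cup\{n+1\}$. Let $(r_i)_{i\in T}$ be the residuals of a minimizer of $\sum_{i\in T}\rho_{s_i}(Y_i-X_i^\top u)$, and put $\eta_i=\psi(r_i)+s_i$. The residuals are unique by strict convexity, so the tuples $(X_i,Y_i,s_i,r_i,\eta_i)_{i\in T}$ are exchangeable given $m$. The first-order condition is
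\begin{equation}\label{eq:foc}
\sum_{i\in T}\eta_iX_i=0 .
\end{equation}
We drop the subscript $n+1$ from $\eta$, $r$, $s$ and $e$. By \eqref{eq:rhos} and \eqref{eq:Vk}, $\E[r^2]\le12/\varepsilon^2$. In particular, $\eta$ is square integrable.

We claim that $|\eta-\eta^0|\le|s|$. If $x\notin S$, then \eqref{eq:foc} forces $\eta=0=\eta^0$. If $x\in S$, then \eqref{eq:foc} says that the fitted values are those of $w(a+\eta x)$. The map $t\mapsto t-\psi(y-\varphi(t))$ therefore takes the value $s$ at $\eta$ and the value $0$ at $\eta^0$. This map increases at least at unit rate, which proves the claim.

Since $\eta=\Pi(r/\varepsilon)+\varepsilon^2r+s$, we also have $|\eta-\Pi(\eta)|\le\varepsilon^2|r|+|s|$. Hence
\[
\|\eta-\Pi(\eta^0)\|_{L^2}\le\sqrt{12}\,\varepsilon+2\varepsilon^{3/2}\le6\varepsilon .
\]
Combining this with Lemma \ref{lem:select} gives
\begin{equation}\label{eq:L2}
\big\|\tau-\hat\pi-\E[\eta\mid\mathcal F]\big\|_{L^2}\le14\varepsilon .
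\end{equation}
By \eqref{eq:foc} and exchangeability, $\E[\eta X_{n+1}]=0$. The bound $\Err(\hat q_{\rm soft})\le14\varepsilon$ follows from \eqref{eq:L2} and the Cauchy--Schwarz inequality.

For accuracy, \eqref{eq:Did}, \eqref{eq:L2} and $\E[e^2]\le1$ give
\[
D_w(\hat q_{\rm soft})\le\E[\ell_\tau(e)]-\E[e\eta]+14\varepsilon .
\]
Using in turn \eqref{eq:foc}, the convexity bound $r\psi(r)\ge\rho(r)$, and \eqref{eq:rhobounds}, we find
\[
\sum_{i\in T}e_i\eta_i=\sum_{i\in T}r_i\eta_i\ge\sum_{i\in T}\big(\rho(r_i)+s_ir_i\big)\ge\sum_{i\in T}\Big(\ell_\tau(r_i)-\frac\varepsilon2-\frac{s_i^2}{2\varepsilon^2}\Big).
\]
The sum of the $\ell_\tau(r_i)$ is at least the minimal pinball loss on $T$. Dividing by $m+1$ and taking expectations gives $D_w(\hat q_{\rm soft})\le\E[D_w^*(m)]+15\varepsilon$.

Finally, $D^*_w(\cdot)$ is nonincreasing. Indeed, the mean loss on a sample is the average of its leave-one-out mean losses, so its minimum is at least the average of their minima. This gives the stated bound. The counts $JK+2$ and $K^J$ give the computational claims.
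\end{proof}

\subsection{Analysis of exact selection}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
\textbf{Exactness.} Condition on the data and $U$, but not on the stored vectors. In each scan, the candidates are i.i.d.\ and each is accepted with probability $(1-p)/B>0$. The accepted vector has law $Q(\cdot\mid\Lambda\le B)$. Thus $b_1,\dots,b_J$ are independent with law $Q$. Consequently, $\xi=\sum_jb_j-Ux$ has law $\N(0,\sigma^2I_d)$ and is independent of the data and $U$.

We check that the output almost surely equals \eqref{eq:target} for this $\xi$. This holds by definition when we refit. Otherwise $\xi=a_\bk-Ux$, and Lemma \ref{lem:cert} gives
\[
\|\xi\|_{(n+1)}\le\|a_\bk\|_{(n)}+\|x\|_{(n)}\le1 .
\]
So $a=\xi$ and $a+Ux=a_\bk$. Since $w_\bk\in\partial L^*(a_\bk)$, we have $x^\top w_\bk\in\partial\Phi_a(U)$. The variable $U$ is independent of $\Phi_a$, so it is almost surely neither a breakpoint nor an endpoint of the domain. Hence $x^\top w_\bk=q(a,U)$.

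The tilt $a$ in \eqref{eq:target} satisfies the conditions of Proposition \ref{prop:dual}. It is an odd function of $\xi$, so $\E[a]=0$. Now \eqref{eq:bias} gives $\Err(\hat q_{\rm exact})=0$.

\textbf{Accuracy.} Let $\nu=\|\xi\|_{(n+1)}$ and suppose that $0<\nu\le1$. Choose $\delta\in[-\kappa,\kappa]^{n+1}$ with $\sum_i\delta_iX_i=\xi/\nu$, and let $\hat\eta$ solve \eqref{eq:dual} with zero tilt. The vectors $(1-\nu)\hat\eta\mp\nu\delta$ are feasible for the tilts $\pm\xi$. Therefore
\[
W(\xi)+W(-\xi)\ge2(1-\nu)W(0).
\]
We also have $0\le W(0)\le\sum_i\ell_\tau(e_i)$. By \eqref{eq:DW}, the symmetry of $\xi$ and exchangeability,
\begin{align*}
D_w(\hat q_{\rm exact})-D^*_w(n)&=\frac{\E[W(0)-W(a)]}{n+1}\le\E\big[\min\{1,\nu\}\,\ell_\tau(e_{n+1})\big]\\
&\le\E\big[\min\{1,\|\xi\|_{(n)}\}\big]\,\E[\ell_\tau(e_{n+1})].
\end{align*}
The last step uses $\nu\le\|\xi\|_{(n)}$ and the independence of the test point. On the event of Lemma \ref{lem:design}, \eqref{eq:norm} gives $\|\xi\|_{(n)}\le\|\xi\|_2/(\kappa c_1n)$. Since $\E\|\xi\|_2\le\sigma\sqrt n=n\omega^{-1/4}$, the second claim follows.

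\textbf{Cost.} We have $J\log K=O(\omega^{-1/4}\log n)$, so $K^J=n^{o(1)}$. Also, $JK+2\le\log^4n$ for large $n$. It remains to bound the probability of a refit.

On the event of Lemma \ref{lem:design}, $\|x\|_2\le7M\sqrt n\le\hat r/2$ for large $n$. Under $Q$, the variable $\log\Lambda$ has law $\N(\mu^2/2,\mu^2)$, where
\[
\mu^2=\frac{U^2\|x\|_2^2}{J\sigma^2}\le\frac{49M^2\omega^{7/4}}{\log n}.
\]
Since $\log B=\omega$, the Gaussian tail bound gives $p\le n^{-\omega^{1/4}/(392M^2)}$ for large $n$. The conditional probability that some $b_j$ is not a stored vector is thus at most
\[
J\big(p+e^{-K(1-p)/B}\big)\le J\big(p+e^{-(\log^2n)/2}\big).
\]
Finally, $\|\xi\|_2\le3\sigma\sqrt n$ with probability at least $1-e^{-n}$. On the intersection of these events, the selected tilt satisfies
\[
\|a_\bk\|_{(n)}\le\frac{\|\xi\|_2+\|x\|_2}{\kappa c_1n}\le\frac12
\]
for large $n$, so $w_\bk$ was stored. A union bound proves the first claim.
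\end{proof}

\section{Additional technical lemmas}

The first lemma records two standard properties of importance resampling.

\begin{lemma}\label{lem:softmax}
Let $g_1,\dots,g_K$ be i.i.d.\ standard normal, and let $g^{(\mu)}$ be one of them chosen with probability proportional to $e^{\mu g_k}$. Then $g^{(\mu)}$ is stochastically nondecreasing in $\mu$, and its total variation distance from $\N(\mu,1)$ is at most $e^{\mu^2}/K$.
\end{lemma}

\begin{proof}
Let $f$ be bounded and nondecreasing. Given the $g_k$, the derivative in $\mu$ of the mean of $f(g^{(\mu)})$ is the covariance of $f(g^{(\mu)})$ and $g^{(\mu)}$, which is nonnegative. This proves the first claim.

Let $\phi$ be the standard normal density and $R(g)=e^{\mu g-\mu^2/2}$. By Jensen's inequality, the density of $g^{(\mu)}$ satisfies
\[
\phi(g)R(g)\,\E\bigg[\frac{K}{R(g)+\sum_{k\ge2}R(g_k)}\bigg]\ge\frac{K\phi(g)R(g)}{R(g)+K-1}\ge\phi(g)R(g)\Big(1-\frac{R(g)}K\Big).
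\]
The density of $\N(\mu,1)$ is $\phi R$, so the distance is at most $\int\phi R^2/K=e^{\mu^2}/K$.
\end{proof}

\begin{lemma}\label{lem:cert}
For every training set, $\|x\|_2\le\hat r/2$ implies $\|x\|_{(n)}\le1/2$.
\end{lemma}

\begin{proof}
If $\hat r=0$, then $x=0$. Otherwise, take a unit vector $v$, and put $u_i=X_i^\top v$ for $i\le n$ and $\beta=\max_{i\ne l}|X_i^\top G_{-i}^{-1}X_l|$. Since $v=G_{-i}^{-1}\sum_{l\ne i}X_lu_l$ for each $i$, we have $\|u\|_\infty\le\beta\|u\|_1$. Hence
\[
\lambda_{\min}(G)\le\|u\|_2^2\le\beta\|u\|_1^2 .
\]
So $\kappa\|u\|_1\ge\hat r$, and \eqref{eq:norm} gives $\|x\|_{(n)}\le\|x\|_2/\hat r$.
\end{proof}

\begin{lemma}\label{lem:design}
Under Assumption \ref{ass:design}, there are $c_1,c_2,n_0>0$, depending only on $(\tau,\gamma,M)$, such that for $n\ge n_0$, with probability at least $1-e^{-c_2\log^2n}$,
\[
\min_{\|v\|_2=1}\sum_{i=1}^n|X_i^\top v|\ge c_1n,\qquad\|X_{n+1}\|_2\le7M\sqrt n,\qquad\hat r\ge n^{2/3}.
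\]
\end{lemma}

\begin{proof}
Let $\mathbf X$ have rows $X_1,\dots,X_n$, and fix a unit vector $v$. The tail bound gives $\E\exp((X^\top v)^2/(2M^2))\le3$, so $\PP(\|\mathbf Xv\|_2^2>10M^2n)\le3^ne^{-5n}$. A union bound over a $1/2$-net of size at most $5^d$ shows that $\|\mathbf X\|_{\rm op}\le7M\sqrt n$ with probability at least $1-e^{-n}$. This also bounds the norm of each row. As $X_{n+1}$ has the same law as a row, it satisfies the stated bound with the same probability.

The small-ball bound gives $\E\exp(-|X^\top v|/t)\le Mt$, so $\PP(\|\mathbf Xv\|_1\le tn)\le(eMt)^n$. On the operator norm event, $v\mapsto\|\mathbf Xv\|_1$ is $7Mn$-Lipschitz. Take a net of radius $t/(14M)$ and size at most $(42M/t)^d$. Since $\gamma<1$, we can choose $t\in(0,1)$ so that $(42M/t)^\gamma eMt\le e^{-1}$. Thus, with probability at least $1-2e^{-n}$, we have $\|\mathbf Xv\|_1\ge c_1n$ for all unit $v$, where $c_1=t/2$. On this event $\lambda_{\min}(G)\ge c_1^2n$.

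Now apply both arguments to the rows other than $X_i$, with $(1+\gamma)/2$ in place of $\gamma$. With probability at least $1-2e^{-(n-1)}$, we obtain $\|G_{-i}^{-1}X_l\|_2\le C/\sqrt n$ for all $l\ne i$. These vectors are independent of $X_i$. Conditionally on them, and on this event,
\[
\PP\Big(|X_i^\top G_{-i}^{-1}X_l|>\frac{\log n}{\sqrt n}\Big)\le2\exp\Big(-\frac{\log^2n}{C^2M^2}\Big).
\]
A union bound over $i$ and $l$ gives $\hat r\ge\kappa c_1n^{3/4}/\sqrt{\log n}\ge n^{2/3}$ with the stated probability, for large $n$.
\end{proof}

\end{document}
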